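# Logistic regression and the Gaussian linear model simulate each other in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

## Contents

- Introduction
- Section 1: An equivalence theorem
- Section 2: Exchanging a coin with a Gaussian vector
- Section 3: Constructing the two simulations
- Section 4: Invariant prediction with a binary response
- Bibliography
- Appendices

## Introduction

Many questions about cause and effect concern an outcome which either happens or does not, such as the onset of a disease. Invariant prediction [Peters et al., 2016] looks for the causes of an outcome by asking which sets of covariates give the same regression in every environment. For a Gaussian response, the test of Chow [1960] is exact, even when there are many covariates. The essay *New advances in causal inference* [Essay] carries the method over to generalized linear models. Its guarantees, however, hold only in the limit of many observations and a fixed number of covariates.

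The same gap appears throughout regression. Exact tests, confidence ellipsoids and false discovery rate control are all available in the Gaussian linear model, and each has to be rebuilt for a binary response. We ask whether the Gaussian theory can instead be transferred all at once.

We show that it can. Consider a logistic regression with $n$ observations, $d$ coefficients and bounded log odds. Suppose that the largest leverage of the design is $o(1/\log^2 n)$, which for a balanced design means $d=o(n/\log^2 n)$. We give a randomized estimator whose **entire $d$-dimensional law is Gaussian to within $4/n$ in total variation**. It is centred at the true coefficients, and its covariance is known and within a factor $1+o(1)$ of the inverse Fisher information. Conversely, a Gaussian observation with slightly more information can be turned into all $n$ binary responses. Both maps are explicit and fast. They need neither sparsity nor a model for the covariates.

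Earlier comparisons with Gaussian experiments stop near $\sqrt n$ parameters. Carter [2002] bounds the Le Cam distance between multinomial and normal experiments by a multiple of $d\log d/\sqrt n$. Grama and Nussbaum [1998] treat nonparametric generalized linear models of smoothness above $1/2$, the value at which equivalences of this kind break down [Brown and Zhang, 1998]. We pass this barrier by giving up a vanishing fraction of the information. The rejection kernels of Brennan et al. [2018] also turn coins into Gaussians, but for two known parameter values and with a logarithmic loss.

Results in higher dimension concern particular statistics or particular designs. The classical normal approximation for a contrast needs $d^2\ll n$ [Portnoy, 1988], which Lin et al. [2024] improve to $d^{3/2}\ll n$ using the jackknife. Koltchinskii [2022] estimates a single functional for $d\le n^{\alpha}$, $\alpha<1$, given a suitable normal approximation. Sur and Candès [2019] reach proportional dimension for Gaussian covariates. Chardon et al. [2026] bound the quantiles of the likelihood ratio uniformly over designs. To our knowledge, no simulation of the whole experiment was known for general designs in the range treated here.

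We begin in Section 1 by stating the theorem and its variants. Section 2 studies an operation which exchanges information between one coin and one Gaussian vector. Section 3 builds both simulations from it. We end in Section 4 by returning to invariant prediction.

## Section 1: An equivalence theorem

We state the main result in Section 1.1 and remove its dependence on a reference point in Section 1.2. Section 1.3 treats Poisson responses, and Section 1.4 shows that a logarithmic condition on the design is needed.

### 1.1 Statement of the theorem

Let $n\ge2$, let $x_1,\dots,x_n$ span $\mathbb R^d$, and let $o_1,\dots,o_n$ be known offsets. Write $\sigma(u)=1/(1+e^{-u})$. Under $P_\beta$ the responses are independent, with

$$Y_i\sim\text{Bernoulli}\big(\sigma(o_i+x_i^T\beta)\big).$$

Rows with $x_i=0$ are allowed and carry no information. We can therefore delete rows without changing $n$.

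Fix a reference point $\beta^0$ and a radius $b>0$, and define

$$\Theta=\Big\{\beta:\max_i|x_i^T(\beta-\beta^0)|\le b\Big\},\qquad w_i=\sigma'(o_i+x_i^T\beta^0),$$

$$H=\sum_iw_ix_ix_i^T,\qquad v=\max_ix_i^TH^{-1}x_i.$$

Thus $H$ is the Fisher information at $\beta^0$, and $v$ is the largest nominal variance of a fitted log odds.

**Theorem 1.1.** *There is a universal constant $c_0>0$ with the following property. Suppose that*

$$v\le\frac{c_0\min(b,1)^5e^{-20b}}{\log^2n}.\tag{1.1}$$

*Then there are randomized maps $\mathsf F$ and $\mathsf R$, not depending on $\beta$, such that for every $\beta\in\Theta$:*

*(i) if $Y\sim P_\beta$, the law of $\mathsf F(Y)$ is within $1/n$ of $N(\beta,e^{20b}H^{-1})$ in total variation;*

*(ii) if $\bar\beta\sim N(\beta,e^{-20b}H^{-1})$, the law of $\mathsf R(\bar\beta)$ is within $1/n$ of $P_\beta$ in total variation.*

*Each map uses $O(nd^2+nd\min(b,1)^{-2}\log n)$ arithmetic operations and random draws.*

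*Proof.* See Section 3. □

For small $b$, the logistic experiment therefore lies between two almost identical Gaussian experiments. The set $\Theta$ is much larger than the usual local neighbourhood, as all $n$ log odds may move by $b$ at once.

### 1.2 Removing the reference point

We now take the offsets to be zero. Let

$$G=\sum_ix_ix_i^T,\qquad h=\max_ix_i^TG^{-1}x_i,\qquad \mathcal I(\beta)=\sum_i\sigma'(x_i^T\beta)x_ix_i^T.$$

Here $h$ is the largest leverage and $\mathcal I(\beta)$ is the Fisher information.

**Theorem 1.2.** *For each $B\ge1$ there is $c(B)>0$ with the following property. Let $0<\delta\le1$, and suppose that*

$$h\le c(B)\,\delta^5/\log^2n.\tag{1.2}$$

*Then a polynomial time randomized algorithm returns a pair $(\widehat\beta,\widehat\Sigma)$ such that, whenever $\max_i|x_i^T\beta|\le B$,*

$$\widehat\beta=\beta+\widehat\Sigma^{1/2}Z\quad\text{and}\quad\mathcal I(\beta)^{-1}\preceq\widehat\Sigma\preceq(1+\delta)\,\mathcal I(\beta)^{-1}\tag{1.3}$$

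*with probability at least $1-4/n$. Here $Z\sim N(0,I_d)$ is independent of $\widehat\Sigma$, and is defined on an extension of the probability space.*

*Proof.* Let $\tau=\delta e^{-B}/100$. Choose $\lceil\tau n\rceil$ pilot rows uniformly at random, with Gram matrix $G_1$. As $h\ge1/n$, we have $\tau n\ge1$. By the matrix Chernoff bound (Appendix 1), with probability at least $1-1/n$,

$$\tau G/2\preceq G_1\preceq3\tau G.$$

Apply Theorem 1.1(i) to the pilot rows, with reference point $0$ and radius $B$. Its hypothesis holds because $v\le8h/\tau$. Call the output $\beta^0$. Up to total variation $1/n$, each $x_i^T(\beta^0-\beta)$ is a centred Gaussian with variance at most $8e^{20B}h/\tau$, jointly over $i$. By a union bound, $\max_i|x_i^T(\beta^0-\beta)|\le\tau$ outside a further event of probability $2/n$.

Now condition on the pilot stage. Apply Theorem 1.1(i) to the other rows, with reference point $\beta^0$ and radius $\tau$. We have $|(\log\sigma')'|\le1$ and $\mathcal I(\beta)\succeq e^{-B}G/4$, so the matrix $H$ of this second stage satisfies

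$$e^{-\tau}(1-3e^B\tau)\,\mathcal I(\beta)\preceq H\preceq e^\tau\,\mathcal I(\beta).$$

In particular $v\le8e^Bh$, and (1.1) holds again. Let $\widehat\beta$ be the output and let $\widehat\Sigma=e^{20\tau}H^{-1}$. This matrix satisfies the bounds in (1.3).

A maximal coupling, conditional on the pilot stage, provides $Z$ with one more error of $1/n$. If the pilot stage failed, we draw $Z$ independently and allow any output with $\widehat\Sigma\succ0$ determined by that stage. □

### 1.3 Poisson responses

A binomial response is equivalent to repeated rows, so it is already covered. Counts can be handled by subdividing them.

**Corollary 1.3.** *Let $Y_i\sim\mathrm{Poisson}(\exp(o_i+x_i^T\beta))$ independently. Set $w_i=\exp(o_i+x_i^T\beta^0)$, and suppose that $w_i\le n$ for all $i$. Then parts (i) and (ii) of Theorem 1.1 hold with $21b$ in place of $20b$, for a smaller $c_0$ and with polynomial time maps.*

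*Proof.* As $v\ge d/\sum_iw_i\ge n^{-2}$, condition (1.1) gives $b\ge n^{-2/5}$ and $e^{20b}\le n^2$.

Scatter each count uniformly among $M=n^6$ cells. The cells then hold independent Poisson variables, and summing them recovers the count. The laws $\mathrm{Poisson}(\lambda)$ and $\text{Bernoulli}(\lambda/(1+\lambda))$ are within $\lambda^2/2$ in total variation. Hence the cells are jointly within $n^{-2}$ of a logistic model with $n^7$ rows and offsets $o_i-\log M$.

The information matrix of this model at $\beta^0$ lies between $(1+n^{-5})^{-2}H$ and $H$, and $(1+n^{-5})^2\le e^b$. Apply Theorem 1.1, adding independent Gaussian noise where needed to match the stated covariances. □

### 1.4 A logarithmic factor is necessary

**Proposition 1.4.** *Let each coordinate vector of $\mathbb R^d$ occur $T$ times in the design, so that $n=dT$. Take $o_i=0$, $\beta^0=0$ and $b=1/2$, so that $v=4/T$. If $T\le(\log n)/20$, then for every randomized map $\mathsf F$ and every $0<A\le\sqrt n$,*

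$$\sup_{\beta\in\Theta}\ \mathrm{TV}\big(\mathsf F(Y),N(\beta,AH^{-1})\big)\ge\tfrac12-o(1)\quad\text{as }n\to\infty.$$

*Proof.* See Appendix 3. □

Thus $\log^2n$ in (1.1) cannot be replaced by anything of smaller order than $\log n$, even at a polynomial cost in variance.

## Section 2: Exchanging a coin with a Gaussian vector

Both simulations start with variables having the wrong law and correct them gradually. We measure the error by relative entropy, whose properties we recall in Section 2.1. Section 2.2 defines the correcting operation. Section 2.3 deals with the part of the error which it cannot remove.

### 2.1 Relative entropy

Every collection of variables below has an actual law and a specified *target* law. We write $D(A)$ for the Kullback–Leibler divergence of the actual law of $A$ from its target. We write $D(A\mid B)$ for the average divergence between the conditional laws, so that $D(A,B)=D(B)+D(A\mid B)$. Besides the data processing inequality, we use five standard facts.

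**(E1)** If $A$ is independent of $(B,C)$ under the target, then $D(A\mid B)\le D(A\mid B,C)$. This follows from convexity.

**(E2)** Suppose a randomized map sends the target $\Gamma$ to a measure which is at most $(1+\zeta)\Gamma$. Then it increases $D$ by at most $\zeta$. This follows from data processing, and remains true when the map acts on one factor of a product target.

**(E3)** Suppose $\psi$ is sub-Gaussian about its mean under the target, with variance proxy $s^2$. Then its actual and target means differ by at most $\sqrt{2s^2D}$.

**(E4)** Let $V$ have target $N(\mu,I)$ and relative density $f$. Write $\mathrm{Fi}=\mathbb E\|\nabla\log f(V)\|^2$ for its relative Fisher information. Let $\xi\sim N(0,I)$ be independent of $V$, and let

$$V_r=e^{-r/2}V+\sqrt{1-e^{-r}}\,\xi,$$

with target $N(e^{-r/2}\mu,I)$. Then $\frac{d}{dr}D(V_r)=-\mathrm{Fi}(V_r)/2$, and $\mathrm{Fi}(V_r)$ is non-increasing [Bakry et al., 2014, Chapter 5]. Hence

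$$D(V_r)\le D(V)-\tfrac r2\,\mathrm{Fi}(V_r).$$

**(E5)** Let $V$ have target $N(\mu,I)$. If $P_i$ are orthogonal projections and $c_i\ge0$ satisfy $\sum_ic_iP_i\preceq\lambda I$, then

$$\sum_ic_iD(P_iV)\le\lambda D(V).$$

This is the entropy form of the Brascamp–Lieb inequality [Carlen and Cordero-Erausquin, 2009]. To see it, note that Jensen's inequality gives $\mathrm{Fi}(P_iV)\le\mathbb E\|P_i\nabla\log f\|^2$. Summing over $i$ and integrating along the flow in (E4) gives the claim.

### 2.2 The exchange

Fix $a\in\mathbb R^d\setminus\{0\}$ and an offset $o$. Let $\Lambda=\|a\|^{-2}$, let $P$ be the projection onto $a$, and define

$$r(t)=\sigma\big(o+(t-\tfrac12)/\Lambda\big).$$

The *exchange* takes a vector $V$ and a coin $y\in\{0,1\}$. It returns $(V',y')$ as follows.

**Step 1:** Set $s=\Lambda a^TV$ and $t=s+y$. If $|t|>4b\Lambda$, *reset* $t$ to its fractional part.

**Step 2:** Draw $y'\sim\text{Bernoulli}(r(t))$, and set $s'=t-y'$.

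**Step 3:** Set $V'=V+(s'-s)a$.

The exchange moves $V$ by an integer multiple of $a$. It therefore preserves

$$[V]:=\big((I-P)V,\ s\bmod1\big).$$

Under the target, for both input and output, $V\sim N(\mu,I)$ and $y\sim\text{Bernoulli}(\sigma(o+u))$ are independent, where $u=a^T\mu$. The target density of $(s,y)$ is then proportional to

$$\exp\big(-s^2/(2\Lambda)+oy+u(s+y)\big).$$

So $t$ is sufficient for $u$, and $r(t)$ is the conditional probability that $y=1$. Apart from the reset, the exchange preserves the target exactly, *without knowing $\mu$*. It is a Gibbs update of the kind introduced by Barker [1965].

**Lemma 2.1.** *Suppose that $|u|\le b$, that $\Lambda\ge\max(1,2/b)$, and that*

$$4(1+1/b)^2e^{17b-2\Lambda b^2}\le\zeta\le1.$$

*Let $w=\sigma'(o)$, $\kappa=e^{-5b}w\|a\|^2$ and $\kappa^+=e^{17b}w\|a\|^2$. Then, for any law of $(V,y)$:*

*(i) the exchange sends the target to at most $1+\zeta$ times the target;*

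*(ii) $D(V'\mid[V])\le(1-\kappa)\,D(V,y\mid[V])+\zeta$;*

*(iii) $D(y')\le\kappa^+D(PV,y)+\zeta$.*

*Proof.* Put $\zeta_0=2(1+1/b)e^{-2\Lambda b^2}$, so that $\zeta_0\le\zeta/2$.

**(i)** Condition on $[V]$, so that $s$ lies in a translate of $\mathbb Z$. Let $\pi$ and $q$ be the conditional targets of $s$ and $s+y$. The law $\pi$ has weights $\exp(-(s-\Lambda u)^2/(2\Lambda))$.

Each point with $|s|\le1$ lies within $3b\Lambda/2$ of $\Lambda u$, and so has weight at least $e^{-9\Lambda b^2/8}$. Each point with $|s|>4b\Lambda-1$ lies at least $5b\Lambda/2$ from $\Lambda u$. By a geometric series, these points have total weight at most $2(1+1/b)e^{-25\Lambda b^2/8}$. If $t_0$ is the lattice point in $[0,1)$, it follows that

$$q(|t|>4b\Lambda)\le\pi(|s|>4b\Lambda-1)\le\zeta_0\,q(t_0).\tag{2.1}$$

Hence the reset sends $q$ to at most $(1+\zeta_0)q$. Steps 2 and 3 send $q$ to the conditional target, which proves (i).

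**(ii)** We keep this conditioning. Let $\pi'$ be $\pi$ conditioned on $\mathcal W=\{|s|\le4b\Lambda+1\}$. Let $q'$ be the law of $s+y$ when $s\sim\pi'$ and $y$ is an independent target coin. Let $\mathsf K$ be the corresponding conditional law of $s$ given $t=s+y$.

The kernel $\mathsf K$ sends $t$ to $t-1$ with some probability $\tilde r(t)$, and to $t$ otherwise. Here $\tilde r$ is $0$ at the smallest point of the support of $q'$, is $1$ at the largest, and equals $r$ elsewhere. As $\sigma'(o+z)\ge we^{-|z|}$, consecutive points satisfy

$$\tilde r(t+1)-\tilde r(t)\ge r(t+1)-r(t)\ge\kappa.$$

For any function $\psi$ on $\mathcal W$, we have

$$\mathsf K\psi(t+1)-\mathsf K\psi(t)=\big(1-\tilde r(t+1)\big)\big(\psi(t+1)-\psi(t)\big)+\tilde r(t)\big(\psi(t)-\psi(t-1)\big),$$

where undefined terms have coefficient zero. Writing $\mathrm{Lip}$ for the largest absolute increment, we obtain

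$$\mathrm{Lip}(\mathsf K\psi)\le(1-\kappa)\,\mathrm{Lip}(\psi).\tag{2.2}$$

We claim that every law $\nu$ on the support of $q'$ satisfies

$$\mathrm{KL}(\nu\mathsf K\,\|\,\pi')\le(1-\kappa)\,\mathrm{KL}(\nu\,\|\,q').\tag{2.3}$$

We prove this by the extremal function argument of Caputo et al. [2025]. For $0<\eta<1$, let $\mathsf K_\eta=(1-\eta)\mathsf K+\eta\pi'$. Let $\nu$ maximize

$$\mathrm{KL}(\nu\mathsf K_\eta\,\|\,\pi')-(1-\kappa)\,\mathrm{KL}(\nu\,\|\,q'),$$

and write $f=\nu/q'$. The function

$$\psi(s)=\log\frac{\nu\mathsf K_\eta(s)}{\pi'(s)}=\log\big((1-\eta)\,\mathbb E_yf(s+y)+\eta\big)$$

is finite. Every law $\nu'$ satisfies $\mathrm{KL}(\nu'\mathsf K_\eta\|\pi')\ge\mathbb E_{\nu'}\mathsf K_\eta\psi$, with equality at $\nu$. So $\nu$ also maximizes $\mathbb E_{\nu'}\mathsf K_\eta\psi-(1-\kappa)\mathrm{KL}(\nu'\|q')$. The Gibbs variational principle now gives $f>0$ and

$$(1-\kappa)\log f=\mathsf K_\eta\psi+\text{constant}.$$

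The formula for $\psi$ shows that $\mathrm{Lip}(\psi)\le\mathrm{Lip}(\log f)$. Together with (2.2), this gives $\mathrm{Lip}(\log f)\le(1-\eta)\mathrm{Lip}(\log f)$. Hence $f=1$ and the maximum is zero. Letting $\eta\to0$ proves (2.3).

Now let $\nu$ be the actual conditional law of $t$ after the reset. It is supported on $|t|\le4b\Lambda$. On this set, Step 2 agrees with $\mathsf K$ and $q'=q/\pi(\mathcal W)$. Thus (2.3) reads

$$\mathrm{KL}(\nu\mathsf K\,\|\,\pi)\le(1-\kappa)\,\mathrm{KL}(\nu\,\|\,q)+\kappa\log\big(1/\pi(\mathcal W)\big).$$

The last term is at most $\zeta_0$, by (2.1) and $\kappa\le1/4$. By (E2), $\mathrm{KL}(\nu\|q)$ exceeds the conditional divergence of $(s,y)$ by at most $\zeta_0$. Averaging over $[V]$ proves (ii).

**(iii)** We now drop the conditioning. Let $p$ and $p'$ be the target and actual means of $y'$. Let $\bar r(t)$ be $r$ evaluated at the nearest point to $t$ in $[-4b\Lambda,4b\Lambda]$. This function has Lipschitz constant at most $L=we^{5b}/\Lambda$.

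By Gaussian concentration and Hoeffding's lemma, $\bar r(s+y)$ is sub-Gaussian under the target, with variance proxy $L^2(\Lambda+1/4)$. Call its target mean $\bar p$. Applying (E3) to the law of $t$ after the reset gives

$$(p'-\bar p)^2\le2L^2(\Lambda+\tfrac14)\big(D(PV,y)+\zeta_0\big).$$

The numbers $p$, $p'$ and $\bar p$ all lie in $\sigma([o-5b,o+5b])$. This interval has length at most $2we^{5b}$, and $x(1-x)\ge we^{-5b}$ on it. Also $|\bar p-p|\le\zeta_0$ by (2.1), so $(\bar p-p)^2\le2we^{5b}\zeta_0$. Therefore

$$\begin{aligned}D(y')&\le\frac{e^{5b}}{2w}(p'-p)^2\le\frac{e^{5b}}{2w}\Big((1+b)(p'-\bar p)^2+(1+1/b)(\bar p-p)^2\Big)\\&\le\kappa^+\big(D(PV,y)+\zeta_0\big)+(1+1/b)e^{10b}\zeta_0.\end{aligned}$$

The terms involving $\zeta_0$ sum to at most $\zeta$. □

When $b$ is small, both $\kappa$ and $\kappa^+$ are close to $w/\Lambda$. This is the ratio of the information in the coin to the information in $s$, and it is the reason that the simulations lose so little.

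### 2.3 The fractional part

An exchange cannot correct the law of $s\bmod1$. The next lemma shows that a very small amount of Gaussian noise will do so. Its constant does not grow with $\Lambda$, whereas the constant in the corresponding bound for $D(s)$ is $\Lambda/2$.

**Lemma 2.2.** *Let $s$ have target $N(m,\Lambda)$ with $\Lambda\ge1$, and a smooth positive relative density $f$. Then, for a universal constant $C_0$,*

$$D(s\bmod1)\le C_0\,\mathbb E\big[(\log f)'(s)^2\big].$$

*Proof.* See Appendix 2. □

## Section 3: Constructing the two simulations

Exchanging every response with one Gaussian vector would correct that vector, but would waste a logarithmic factor of the information. We instead pass each coin along a line of vectors, as in a counter-current heat exchanger. The coin which leaves one vector is reused by the next. Section 3.1 fixes the parameters, and Sections 3.2 and 3.3 prove the two parts of Theorem 1.1.

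### 3.1 Parameters and the order of the rows

Absorbing $x_i^T\beta^0$ into the offsets, we may take $\beta^0=0$. Set

$$\epsilon=\min(b,1)/8,\qquad J=\lceil\epsilon^{-2}\log n\rceil,\qquad\zeta=e^{-\epsilon J}\le n^{-8}.$$

As $\sum_iw_ix_i^TH^{-1}x_i=d$, we have $v\ge4d/n$. Condition (1.1) therefore gives

$$v\le c_1\epsilon e^{-20b}/J^2\qquad\text{and}\qquad e^{20b}J^2\le c_1n,\tag{3.1}$$

where $c_1$ is as small as we wish once $c_0$ is small.

A *store at level $\rho$* is a random vector with target $N((\rho H)^{1/2}\beta,I)$. An *exchange for row $i$* uses the offset $o_i$ and the direction $a_i=(\rho H)^{-1/2}x_i$. Then $u=x_i^T\beta\in[-b,b]$, so the target of the coin is the law of $Y_i$. We write $P_i$, $\kappa_i$, $\kappa_i^+$ and $[\,\cdot\,]_i$ for the corresponding objects of Section 2. If $x_i=0$, the exchange does nothing and $\kappa_i=\kappa_i^+=0$. Stores and coins held at the same time are independent under the target.

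All our levels satisfy $\rho\ge e^{-7b}/J$, and so

$$\|a_i\|^{-2}\ge\rho/v\ge e^{13b}J/(c_1\epsilon).$$

As $b\ge8\epsilon$ and $\epsilon J\ge(\log2)/\epsilon$, Lemma 2.1 applies with the above $\zeta$ when $c_1$ is small.

We process the rows in a uniformly random order $i_1,\dots,i_n$. Let $R_m=\{i_m,\dots,i_n\}$, $r_m=|R_m|/n$ and $\ell=1+\log n$, and define

$$M_m=\sum_{i\in R_m}w_iH^{-1/2}x_ix_i^TH^{-1/2}.$$

We call $R_m$ *balanced* if

$$M_m\preceq(1+\epsilon)(r_m+\epsilon/\ell)I,\qquad\text{and}\qquad M_m\succeq(1-\epsilon)r_mI\ \text{ when }r_m\ge\epsilon.$$

Let $\mathcal B_m$ be the event that $R_1,\dots,R_m$ are all balanced. It is determined by $i_1,\dots,i_{m-1}$. Each summand of $M_m$ has norm at most $v/4$, so Appendix 1 and (3.1) give

$$\mathbb P(\mathcal B_n^c)\le2nd\,e^{-\epsilon^3/(\ell v)}\le n^{-3}.\tag{3.2}$$

All divergences below are computed conditionally on the order. Those after round $m$ depend only on $i_1,\dots,i_m$. We write $\mathrm{av}$ for the average over $i=i_m\in R_m$, given $i_1,\dots,i_{m-1}$. In particular,

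$$\mathrm{av}\,(w_ia_ia_i^T)=\frac{M_m}{\rho nr_m}.\tag{3.3}$$

### 3.2 From coins to Gaussians

Let $N=\lceil(1-\epsilon)n\rceil$ and $\rho_m=e^{-6b-\epsilon m/n}/J$. The map $\mathsf F$ works as follows.

**Step 1:** Draw $V_1,\dots,V_J$ independently from $N(0,I)$, and regard them as stores at level $\rho_0$.

**Step 2:** For $m=1,\dots,N$:

(a) Replace each $V_j$ by $e^{-\epsilon/(2n)}V_j+\sqrt{1-e^{-\epsilon/n}}\,\xi_j$, with fresh $\xi_j\sim N(0,I)$. The level is now $\rho_m$.

(b) Let $i=i_m$ and $y_0=Y_i$. For $j=1,\dots,J$, apply the exchange for row $i$ to $(V_j,y_{j-1})$. This gives the new $V_j$ and a coin $y_j$. Discard $y_J$.

**Step 3:** Return $J^{-1}\sum_j(\rho_NH)^{-1/2}V_j$, plus independent centred Gaussian noise of covariance $\big(e^{20b}-(J\rho_N)^{-1}\big)H^{-1}$.

*Proof of Theorem 1.1(i).* If the final stores had their target law, the output would be exactly $N(\beta,e^{20b}H^{-1})$. We therefore bound their divergence. Let $K_j(m)=D(V_1,\dots,V_j)$ after round $m$, with $K_0=0$. Initially,

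$$K_j(0)\le J\rho_0\,\beta^TH\beta/2\le e^{-6b}nb^2/8\le n.$$

Fix $m\le N$ and $j$, and suppose that $\mathcal B_m$ occurs. Let $V_1,\dots,V_J$ denote the stores after part (a), with divergences $K_j^*$. Let $f$ be the relative density of $(V_1,\dots,V_j)$, and let $g=\nabla_{V_j}\log f$. By (E4),

$$K_j^*\le K_j(m-1)-\frac{\epsilon}{2n}\,\mathbb E\|g\|^2,\qquad K_{j-1}^*\le K_{j-1}(m-1).\tag{3.4}$$

We next follow row $i$ through part (b). The response $Y_i$ has not been used, so it is independent of the stores, and it has its target law. After $j-1$ exchanges, Lemma 2.1(i) and (E2) give

$$D(V'_{<j},V_j,y_{j-1})\le K_j^*+(j-1)\zeta,$$

$$D(V'_{<j},[V_j]_i)\le D(V_{<j},[V_j]_i)+(j-1)\zeta.$$

The next exchange preserves $(V'_{<j},[V_j]_i)$. We apply Lemma 2.1(ii) conditionally on $V'_{<j}$ and use the chain rule, obtaining

$$K_j(m)\le(1-\kappa_i)K_j^*+\kappa_i\,D(V_{<j},[V_j]_i)+J\zeta.\tag{3.5}$$

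Differentiation in $s$ is differentiation along $a_i$. Applying Lemma 2.2 conditionally on $V_{<j}$ and $(I-P_i)V_j$ therefore gives

$$D(V_{<j},[V_j]_i)\le K_{j-1}^*+D\big((I-P_i)V_j\mid V_{<j}\big)+C_0\,\mathbb E(a_i^Tg)^2.\tag{3.6}$$

We now average over $i$. As $r_m\ge\epsilon$, balance and (3.3) give

$$\mathrm{av}\,(\kappa_iP_i)\succeq\lambda I,\qquad\text{where }\lambda:=e^b(1-\epsilon)J/n\le\tfrac12.$$

Write $\bar\kappa=\mathrm{av}\,\kappa_i$, so that $\mathrm{av}\,\kappa_i(I-P_i)\preceq(\bar\kappa-\lambda)I$. By (E5), applied conditionally on $V_{<j}$,

$$\mathrm{av}\ \kappa_i\,D\big((I-P_i)V_j\mid V_{<j}\big)\le(\bar\kappa-\lambda)(K_j^*-K_{j-1}^*).\tag{3.7}$$

For the last term of (3.6), we use $M_m\preceq3r_mI$ and (3.1):

$$C_0\,\mathrm{av}\,(\kappa_ia_ia_i^T)\preceq C_0\,\frac{v}{\rho_m}\cdot\frac{3}{\rho_mn}\,I\preceq\frac{\epsilon}{4n}\,I.\tag{3.8}$$

Combining (3.5)–(3.8) gives

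$$\mathrm{av}\,K_j(m)\le(1-\lambda)K_j^*+\lambda K_{j-1}^*+\frac{\epsilon}{4n}\,\mathbb E\|g\|^2+J\zeta.$$

As $1-\lambda\ge1/2$, the gain in (3.4) cancels the term in $g$. Let $k_j(m)=\mathbb E[K_j(m)\mathbb 1_{\mathcal B_m}]$, where $\mathcal B_0$ is the sure event. Then

$$k_j(m)\le(1-\lambda)\,k_j(m-1)+\lambda\,k_{j-1}(m-1)+J\zeta.$$

Iterating this, and using $k_0=0$, gives

$$k_J(N)\le n\,\mathbb P\big(\mathrm{Bin}(N,\lambda)<J\big)+NJ\zeta.$$

Now $\lambda N\ge e^b(1-\epsilon)^2J\ge(1+4\epsilon)J$. By Chernoff's bound, the binomial probability is at most $e^{-5\epsilon^2J}\le n^{-5}$. Thus $k_J(N)\le2n^{-4}$. By Pinsker's inequality and (3.2), the total variation error is at most $n^{-2}+n^{-3}\le1/n$. □

### 3.3 From Gaussians to coins

For the converse, the stores start with the correct law and the coins with the wrong one. We use the fixed level $\rho=e^{20b}/J$. The map $\mathsf R$ works as follows.

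**Step 1:** Draw $\xi_1,\dots,\xi_J$ independently from $N(0,I)$, with average $\bar\xi$. Set $V_j=(\rho H)^{1/2}\bar\beta+\xi_j-\bar\xi$. These stores have exactly their joint target law.

**Step 2:** For $m=1,\dots,n$, let $i=i_m$ and draw $y_0\sim\text{Bernoulli}(\sigma(o_i))$. Pass it through the stores as in Step 2(b) of Section 3.2. Report $y_J$ as the response of row $i$.

*Proof of Theorem 1.1(ii).* Let $O$ denote the responses reported so far. For $1\le j\le J+1$, let $L_j(m)=D(V_{\ge j},O)$ after round $m$. Then $L_j(0)=0$, and we must bound $L_{J+1}(n)$.

Fix a round $m$, and let $V_j$, $O$ and $L_j$ refer to its beginning. For $0\le j\le J$, define $e_j=D(y_j\mid V_{>j},O)$. By the chain rule, Lemma 2.1(i) and (E2),

$$L_{j+1}(m)\le L_{j+1}+e_j+J\zeta.\tag{3.9}$$

The coin $y_0$ is independent of the rest, and its log odds is wrong by at most $b$. So $e_0\le b^2/8$, and (3.9) shows that $L_1\le A:=n(b^2+1)$ in every round.

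For $j\ge1$, we apply Lemma 2.1(iii) conditionally on $(V_{>j},O)$. The chain rule and (E1) then give

$$e_j\le\kappa_i^+D(P_iV_j\mid V_{>j},O)+\kappa_i^+e_{j-1}+\zeta.$$

We have $\kappa_i^+\le Jv\le\epsilon/4$. On $\mathcal B_m$, equation (3.3) gives $\mathrm{av}\,(\kappa_i^+P_i)\preceq\lambda_mI$, where

$$\lambda_m=e^{-3b}(1+\epsilon)J\Big(\frac1n+\frac{\epsilon}{\ell|R_m|}\Big),\qquad\sum_m\lambda_m\le e^{-3b}(1+\epsilon)^2J\le J.$$

Write $\bar e_j=\mathrm{av}\,e_j$. By (E5),

$$\bar e_j\le\lambda_m(L_j-L_{j+1})+\tfrac\epsilon4\,\bar e_{j-1}+\zeta.\tag{3.10}$$

Let $z=e^\epsilon$, and define

$$\Phi=\sum_{j=1}^{J+1}z^jL_j,\qquad S=\sum_{j=0}^Jz^{j+1}\bar e_j.$$

Summation by parts gives

$$\sum_{j=1}^Jz^{j+1}(L_j-L_{j+1})\le zL_1+(z-1)\Phi.$$

Hence (3.10) implies

$$S\le zb^2/8+\lambda_m\big(zA+(z-1)\Phi\big)+\tfrac\epsilon2S+Jz^{J+1}\zeta.$$

We solve for $S$, using $(1-\epsilon/2)^{-1}\le e^\epsilon$ and $z-1\le\epsilon e^\epsilon$. Substituting into (3.9), we find that on $\mathcal B_m$,

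$$\mathrm{av}\,\Phi(m)\le(1+\epsilon e^{2\epsilon}\lambda_m)\,\Phi(m-1)+2(b^2+\lambda_mA)+4J^2z^{J+1}\zeta.\tag{3.11}$$

As $b\ge8\epsilon$ and $\epsilon\le1/8$,

$$\sum_m\epsilon e^{2\epsilon}\lambda_m\le\epsilon Je^{-20\epsilon}\le\epsilon J(1-7\epsilon).$$

So the product of the growth factors in (3.11) is at most $z^Jn^{-7}$. We iterate (3.11) and divide by $z^{J+1}$. Since $z^J\zeta=1$, we obtain

$$\mathbb E\big[L_{J+1}(n)\mathbb 1_{\mathcal B_n}\big]\le n^{-7}\big(2nb^2+2JA+4nJ^2\big)\le n^{-5},$$

where the last step uses (3.1). By Pinsker's inequality and (3.2), the total variation error is at most $n^{-5/2}+n^{-3}\le1/n$.

Finally, computing the vectors $a_i$ costs $O(nd^2)$; a Cholesky factor of $H$ may replace the symmetric square root. Each round of either map then costs $O(Jd)$. □

## Section 4: Invariant prediction with a binary response

Any procedure for a Gaussian vector with known covariance can be applied to the pair $(\widehat\beta,\widehat\Sigma)$ of Theorem 1.2. Each of its error probabilities changes by at most $4/n$. We use this in Section 4.1 to obtain a Chow test for logistic regression, and discuss its scope in Section 4.2.

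### 4.1 Testing $H_{0,S}(\mathcal E)$

We take $n$ independent observations from a finite set $\mathcal E$ of at least two environments. There are $p$ covariates, whose distribution may differ arbitrarily between environments. We assume that, for some set $S^*$ and some coefficients $(\eta^*,\gamma^*)$,

$$\mathbb P(Y^e=1\mid X^e_{S^*}=x)=\sigma(\eta^*+x^T\gamma^*)\quad\text{for all }e\in\mathcal E.$$

We also assume that these log odds are almost surely bounded in absolute value by a known $B\ge1$.

For $S\subseteq\{1,\dots,p\}$, form the block diagonal design which gives each environment its own intercept and its own coefficients for $X_S$. The null hypothesis $H_{0,S}(\mathcal E)$ places the stacked coefficient vector in the subspace $\mathcal N_S$ where all blocks agree. This subspace has codimension $k=(|S|+1)(|\mathcal E|-1)$.

We call $S$ *admissible* if its design has full rank and satisfies (1.2). This can be checked from the covariates. Write $\chi^2_k(\alpha)$ for the upper $\alpha$-quantile of the $\chi^2_k$ law. The procedure is as follows.

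**Step 1:** If $S$ is not admissible, retain it. Otherwise compute $(\widehat\beta,\widehat\Sigma)$, and set

$$Q(\beta')=(\widehat\beta-\beta')^T\widehat\Sigma^{-1}(\widehat\beta-\beta'),\qquad W_S=\min_{\beta'\in\mathcal N_S}Q(\beta').$$

Reject $S$ if $W_S>\chi^2_k(\alpha)$.

**Step 2:** Let $\widehat S(\mathcal E)$ be the intersection of the retained sets, or $\emptyset$ if there are none.

**Step 3:** For a retained admissible set, let

$$\widehat C(S)=\big\{\beta'\in\mathcal N_S:Q(\beta')-W_S\le\chi^2_{|S|+1}(\alpha)\big\}.$$

For an inadmissible set, let $\widehat C(S)=\mathcal N_S$. Let $\widehat\Gamma(\mathcal E)$ be the union of these regions, identifying a point of $\mathcal N_S$ with its common block.

**Theorem 4.1.** *(i) For every sample size and every distribution of the covariates allowed above,*

$$\mathbb P\big(\widehat S(\mathcal E)\subseteq S^*\big)\ge1-\alpha-\frac4n,\qquad\mathbb P\big((\eta^*,\gamma^*)\in\widehat\Gamma(\mathcal E)\big)\ge1-2\alpha-\frac4n.$$

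*(ii) Condition on the covariates in an admissible set $S$. Suppose that each environment follows its own logistic model in these covariates, with stacked coefficients $\beta$ and log odds bounded by $B$. Let*

$$\Delta^2=\min_{\beta'\in\mathcal N_S}(\beta-\beta')^T\mathcal I(\beta)(\beta-\beta').$$

*Let $\Pi_k(\lambda)$ be the power of the level $\alpha$ test based on a $\chi^2_k$ statistic with noncentrality $\lambda$. Then*

$$\Pi_k\Big(\frac{\Delta^2}{1+\delta}\Big)-\frac4n\le\mathbb P(S\text{ is rejected})\le\Pi_k(\Delta^2)+\frac4n.$$

*Proof.* Replace $\widehat\beta$ by $\beta+\widehat\Sigma^{1/2}Z$, and condition on $\widehat\Sigma$. Then $W_S$ has a $\chi^2_k$ law with noncentrality

$$\min_{\beta'\in\mathcal N_S}(\beta-\beta')^T\widehat\Sigma^{-1}(\beta-\beta').$$

When the matrix bounds in (1.3) hold, this lies between $\Delta^2/(1+\delta)$ and $\Delta^2$. As (1.3) fails with probability at most $4/n$, part (ii) follows.

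For (i), condition on the covariates in $S^*$. If $S^*$ is inadmissible, both coverage events are certain. Otherwise $\beta\in\mathcal N_{S^*}$. After the same replacement, $W_{S^*}$ and $Q(\beta)-W_{S^*}$ have central $\chi^2$ laws, with $k$ and $|S^*|+1$ degrees of freedom respectively. Retaining $S^*$ implies that $\widehat S(\mathcal E)\subseteq S^*$, and a union bound gives the second statement. □

The test thus has the level and, up to the factor $1+\delta$, the whole power curve of the Gaussian test with known information. The number of restrictions may be almost linear in $n$. In comparison, the tests of the essay and of Kook et al. [2023] are calibrated asymptotically.

### 4.2 Further consequences and limitations

Other Gaussian procedures transfer in the same way. For example, $\widehat\Sigma^{-1/2}\widehat\beta$ is the response of a Gaussian linear model with design $\widehat\Sigma^{-1/2}$. After appending $d$ rows of pure noise, we can run the fixed-design knockoff+ filter of Barber and Candès [2015]. This controls the false discovery rate for the logistic coefficients at the nominal level plus $4/n$, without a model for the covariates. In the other direction, Theorem 1.1(ii) transfers Gaussian lower bounds on $\Theta$, for bounded losses, to logistic regression.

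Our results leave several questions open:

- We do not know whether the correct factor in (1.1) is $\log n$, $\log^2n$ or something between them.
- The exchange relies on sufficiency, so it does not cover non-canonical links such as the probit.
- Theorem 4.1(ii) concerns alternatives which are logistic within each environment. Omitting a cause can destroy this form. Coverage is unaffected, but we make no claim about power in that case.
- The constants are not optimized, and we have not studied the method at practical sample sizes.

## Bibliography

Dominique Bakry, Ivan Gentil, and Michel Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Rina Foygel Barber and Emmanuel Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43(5):2055–2085, 2015.

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*, 18:119–133, 1965.

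Matthew Brennan, Guy Bresler, and Wasim Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *Conference on Learning Theory*, 2018.

Lawrence Brown and Cun-Hui Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26(1):279–287, 1998.

Pietro Caputo, Florentin Münch, and Justin Salez. Entropy and curvature: beyond the Peres–Tetali conjecture. *Trans. Amer. Math. Soc.*, 2025.

Eric Carlen and Dario Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19:373–405, 2009.

Andrew Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 30(3):708–730, 2002.

Hugo Chardon, Reese Pathak, and Nikita Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. 2026. arXiv:2608.02507.

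Gregory Chow. Tests of equality between sets of coefficients in two linear regressions. *Econometrica*, 28(3):591–605, 1960.

[Essay] *New advances in causal inference*. Part III Essay.

Ion Grama and Michael Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields*, 111:167–214, 1998.

Natalie Grunewald, Felix Otto, Cédric Villani, and Maria Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. Henri Poincaré Probab. Stat.*, 45(2):302–351, 2009.

Vladimir Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*, 50(4), 2022. arXiv:2011.03789.

Lucas Kook, Sorawit Saengkyongam, Anton Rask Lundborg, Torsten Hothorn, and Jonas Peters. Model-based causal feature selection for general response types. 2023. arXiv:2309.12833.

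Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

Licong Lin, Fangzhou Su, Wenlong Mou, Peng Ding, and Martin Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. 2024. arXiv:2411.02909.

Jonas Peters, Peter Bühlmann, and Nicolai Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. Ser. B*, 78(5):947–1012, 2016.

Stephen Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 16(1):356–366, 1988.

Pragya Sur and Emmanuel Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA*, 116(29):14516–14525, 2019.

Joel Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3:115–126, 2011.

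## Appendices

### 1 The matrix Chernoff bound

We use the following form of Tropp [2011, Theorem 2.2]. Take $n$ positive semidefinite $d\times d$ matrices which sum to $I$, each of norm at most $L$. Let $M$ be the sum of $rn$ of them, sampled uniformly without replacement. Then, for $0<\epsilon<1$ and $\mu\ge r$,

$$\mathbb P\big(\lambda_{\min}(M)\le(1-\epsilon)r\big)\le d\,e^{-\epsilon^2r/(2L)},$$

$$\mathbb P\big(\lambda_{\max}(M)\ge(1+\epsilon)\mu\big)\le d\,e^{-\epsilon^2\mu/(3L)}.$$

We may take any $\mu\ge r$ because, at a fixed threshold, the Chernoff bound for the upper tail increases with the mean.

### 2 Proof of Lemma 2.2

We use a two-scale argument in the manner of Grunewald et al. [2009]. By Poisson summation,

$$\sum_{k\in\mathbb Z}e^{-(k-c)^2/(2\Lambda)}=\sqrt{2\pi\Lambda}\ \vartheta(c),\qquad\vartheta(c)=1+2\sum_{l\ge1}e^{-2\pi^2\Lambda l^2}\cos(2\pi lc).$$

For $\Lambda\ge1$ we have $1/2\le\vartheta\le3/2$. The law on $\mathbb Z$ with these weights has variance $\Lambda+\Lambda^2(\log\vartheta)''(c)\le2\Lambda$. Exponential tilting changes only $c$, so this law is sub-Gaussian with variance proxy $2\Lambda$.

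Write $s=\phi+k$, with $\phi\in[0,1)$ and $k\in\mathbb Z$. Under the target, $\phi$ has density $\vartheta(m-\phi)$. Given $\phi$, the integer $k$ has the above law with $c=m-\phi$, which we call $\pi_\phi$.

Let $\mathrm{Fi}=\mathbb E[(\log f)'(s)^2]$, which we may assume is finite. The relative density of $\phi$ is $F(\phi)=\mathbb E_{\pi_\phi}f(\phi+k)$. It is absolutely continuous, with

$$F'=\mathbb E_{\pi_\phi}f'-\Lambda^{-1}\,\mathrm{Cov}_{\pi_\phi}(f,k).$$

By Cauchy–Schwarz, $(\mathbb E_{\pi_\phi}f')^2\le F\,\mathbb E_{\pi_\phi}(f'^2/f)$. Let $D_\phi$ be the conditional divergence of $k$ given $\phi$. By (E3), $\mathrm{Cov}_{\pi_\phi}(f,k)^2\le4\Lambda F^2D_\phi$. Integrating against the target of $\phi$ gives

$$\int_0^1\frac{F'(\phi)^2}{F(\phi)}\,\vartheta(m-\phi)\,d\phi\le2\,\mathrm{Fi}+\frac8\Lambda\,D(k\mid\phi)\le6\,\mathrm{Fi}.$$

The last step uses $D(k\mid\phi)\le D(s)\le\Lambda\,\mathrm{Fi}/2$, which is the Gaussian logarithmic Sobolev inequality.

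A density on $[0,1]$ lying between $1/2$ and $3/2$ satisfies a logarithmic Sobolev inequality with a universal constant [Bakry et al., 2014, Chapter 5]. So $D(\phi)$ is at most a constant multiple of the left hand side. □

### 3 Proof of Proposition 1.4

We use priors with matching moments, following Lepski et al. [1999]. Let $k$ be the smallest odd integer greater than $T$, and set $p_j=2/5+j/(5k)$ for $0\le j\le k$. Let $\nu_0$ give mass $2^{1-k}\binom kj$ to $\operatorname{logit}p_j$ for even $j$, and let $\nu_1$ do the same for odd $j$. Both laws are supported in $[-1/2,1/2]$.

A $k$-th finite difference annihilates every polynomial in $p$ of degree at most $T$. So the responses have the same law under the priors $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$.

On the other hand,

$$\operatorname{logit}^{(k)}(p)=(k-1)!\,\big(p^{-k}+(1-p)^{-k}\big)\ge2^{k+1}(k-1)!.$$

By the mean value theorem for finite differences, the means of $\nu_0$ and $\nu_1$ differ by at least

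$$\frac{4(k-1)!}{(5k)^k}\ge e^{-3k}\ge e^{-6}n^{-3/20}.$$

Now draw $\beta$ from either prior, and then draw a vector from $N(\beta,AH^{-1})$. The average of its coordinates has variance at most $1/d+4A/n=O(n^{-1/2})$. By Chebyshev's inequality, the two Gaussian mixtures are at total variation distance $1-o(1)$.

As $\mathsf F(Y)$ has the same law under both priors, it is at distance at least $1/2-o(1)$ from one of these mixtures. Convexity of total variation then gives the claim for some $\beta\in\Theta$. □
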